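# Smoothed Complexity of Newton Methods for Well-Posed Linear Programs with Pointwise Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the Newton systems needed to solve a linear program with $n$ nonnegative variables and $n$ inequality constraints when arbitrary data are perturbed by Gaussian noise of relative size $\sigma$. The matrix is measured in the spectral norm. We consider programs that are well-posed, in the sense that a condition number of Renegar's type is bounded by a constant. For every fixed $\sigma>0$ and all large $n$, a path-following method with pointwise projection reaches the accuracy $n^{-2}$ with high probability after $(\log n)^p$ Newton systems, where $p$ is an absolute constant. Well-posedness holds with high probability if the unperturbed program has a uniformly strictly feasible primal-dual point and $\sigma$ is a small constant. In contrast, let $\sigma\le c/\sqrt{\log n}$. Then every randomized method that accesses the matrix only through products and exactly solved Newton systems with polynomially bounded scalings needs more than $n^{1/10}$ such calls for some data.

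**Key words.** Linear programming, bound constraints, Newton methods, interior-point algorithms, smoothed analysis, mesh independence, oracle complexity.

**AMS subject classifications.** 49M15, 60B20, 65K05, 90C05, 90C51, 90C60

## 1. Introduction

We study the number of Newton steps required for the problem

$$\text{(P)}\qquad \text{minimize } c^Tx\quad\text{subject to}\quad Ax\le b,\ \ x\ge0,\qquad A\in\mathbb R^{n\times n}.$$

One may regard $\mathbb R^n$ with the norm $\|\cdot\|/\sqrt n$ as a discretization of $L^2(0,1)$. Then (P) has pointwise bounds on a control $x$ and on a state $Ax$. With the multiplier $y$ and

$$z=\binom xy,\qquad q=\binom cb,\qquad S=S_A=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},$$

the optimality conditions are $z\ge0$, $Sz+q\ge0$, $q^Tz=0$. The main cost of an interior-point or affine-scaling iteration is a *Newton system*

$$(D+S)z=r,\qquad D\ \text{positive diagonal}.\tag{1}$$

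Ulbrich and Ulbrich [21] investigated when Newton methods for pointwise bounds converge at a speed that does not depend on the discretization. They showed that small sets can block a stepsize rule, and replaced that rule by a pointwise projection. Their local theory rests on two hypotheses. The almost degenerate set must have small measure, and a smoothing step must prevent errors from concentrating on small sets. Without such structure, iteration counts can grow under mesh refinement; see Papadopoulos and Hintermüller [15]. Problem (P) has no smoothing property. We ask whether randomness in the data can take the place of both hypotheses, globally.

The general bound for (P) is of order $\sqrt n$ Newton systems per digit [16], and the methods of Lee and Sidford [12] do not improve it for square matrices. The factor $\sqrt n$ is also present in the average-case analysis of Anstreicher, Ji, Potra, and Ye [2], and in the smoothed analyses of Dunagan, Spielman, and Teng [9], [19]. Its absence in practice is pointed out in [19]. Mizuno, Todd, and Ye [13] obtain a logarithmic count under a heuristic independence assumption. Lower bounds are known for particular classes of path-following methods [1], [8], [20]. In [9] it is asked whether a bound $n^{\Omega(1)}$ can hold for well-conditioned programs.

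We perturb arbitrary data $(\bar A,\bar q)$ by Gaussian noise of relative size $\sigma$, see (A1). We restrict attention to programs that are well-posed with a constant $R$, see (W). Our results are the following.

* **Fixed noise** (Theorem 7.1). For fixed $\sigma$ and $R$ and large $n$, a deterministic method reaches the accuracy $n^{-2}$ with high probability after $(\log n)^p$ Newton systems. Apart from norm bounds, nothing else is assumed about $(\bar A,\bar q)$.
* **Slowly vanishing noise** (Theorem 8.1). For $\sigma\le c/\sqrt{\log n}$ and an absolute constant $R$, some data require more than $n^{1/10}$ calls. This holds for every randomized method that learns about $A$ only from products and from exact solutions of (1) with polynomially bounded $D$ and $D^{-1}$.

Thus a constant relative perturbation removes the factor $\sqrt n$, although no bound polynomial in $\log n$ and $1/\sigma$ is possible. The second result also answers the question of [9] for the stated class of methods. To our knowledge, neither result was known.

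Both proofs use one tool. Up to controlled factors, the exact solution of (1) is distributed like the solution of a regularized system with the unperturbed matrix and a noisy right-hand side. For the upper bound we show that this regularization stays strong along a whole path of approximate problems. This rules out concentration on small sets and makes a projected Newton iteration converge. For the lower bound we show that the noise hides a chain of small sets, of which each call uncovers only $O(\log n)$.

Several ingredients are borrowed. The tool combines the Kac–Rice formula, as used for TAP equations [10], with Gaussian conditioning [3], and it is close in spirit to Gordon's comparison [11]. Our path is a piecewise linear relative of the smoothing paths of [6]. The local analysis uses restricted isometry ideas [5] and the sparsity of projected iterates along a homotopy [22]. The lower bound combines Nesterov's chain [14] with planting in Gaussian noise, which is known from lower bounds for matrix-vector products [18]; see also [7].

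Section 2 collects assumptions and inequalities, and §3 develops the tool. The algorithm is given in §4. Its two hypotheses are verified in §5 and §6, which leads to the convergence result in §7. Section 8 contains the lower bound and depends only on §2 and §3.

## 2. Preliminaries

### 2.1. Notation and assumptions

We write $\|\cdot\|$ for the Euclidean and the spectral norm. The operations $|v|$ and $v_\pm=\max\{\pm v,0\}$ act componentwise, and $v_F$ is the restriction of $v$ to an index set $F$. Vectors in $\mathbb R^{2n}$ have two *blocks*. The symbol $\Gamma$ always denotes a matrix $\operatorname{diag}(\gamma_1I,\gamma_2I)$ with $\gamma_1,\gamma_2\ge0$.

From now on $C,c>0$ are generic constants. In §§5–7 they may depend on $\sigma$ and $R$. We write $\Lambda$ for a generic power of $\log n$ with an absolute exponent. All estimates are meant for sufficiently large $n$. The matrix $G$ and the vectors $g,\zeta$ have independent standard normal entries. Recall that $\mathbb P(\|G\|>3\sqrt n)\le e^{-n/2}$.

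**ASSUMPTIONS.**

(A1) $A=\bar A+\nu G$ and $q=\bar q+\sigma g$, where $\nu=\sigma/\sqrt n$, $0<\sigma\le1$, $\|\bar A\|\le1$, and $\|\bar q\|\le\sqrt{2n}$. We put $\bar S=S_{\bar A}$.

(W) The perturbed program is *$R$-well-posed*:
$$\|z\|\le R\big(\|(Sz)_-\|+(q^Tz)_+/\sqrt n\big)\quad\text{for all } z\ge0 .$$

By Farkas' lemma, (W) implies that (P) and its dual are feasible, and remain so under perturbations of relative size $c/R$. Thus $R$ is a condition number of the type introduced by Renegar [17]. We call $z$ an *$\varepsilon$-solution* if

$$z\ge0,\qquad\|(Sz+q)_-\|\le\varepsilon\sqrt n,\qquad q^Tz\le\varepsilon n .$$

### 2.2. A sufficient condition for well-posedness

**LEMMA 2.1.** *For every $R\ge1$ there is $\sigma_R\in(0,1/4]$ with the following property. Fix $\sigma\le\sigma_R$. Let* (A1) *hold, where the noise level of $q$ may also be smaller than $\sigma$. Suppose that some $z^0$ satisfies*
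$$z^0\ge R^{-1}\mathbf 1,\qquad\|z^0\|\le R\sqrt n,\qquad\|(\bar Sz^0+\bar q-R^{-1}\mathbf 1)_-\|\le\sigma^5\sqrt n .$$
*Then* (P) *is $12R^2\sigma^{-4}$-well-posed with probability $1-o(1)$, uniformly in the data.*

*Proof.* We first show that, with probability $1-o(1)$,
$$\|z\|_1+\|Sz\|_1\ge\sigma^4\sqrt n\quad\text{for all unit vectors } z.\tag{2}$$
A unit vector with $\|z\|_1\le\sigma^4\sqrt n$ is within $\sigma^2$ of a vector with $\lceil\sigma^4n\rceil$ nonzero entries. For small $\sigma$ it is therefore within $2\sigma^2$ of a point $z'$ from a fixed net of at most $e^{n/2}$ vectors of norm at least $1/2$. One block of $Sz'$ has independent Gaussian entries with standard deviation at least $\nu/3$. The volume of the $\ell_1$-ball gives $\mathbb P(\|Sz'\|_1\le\sigma\sqrt n/30)\le e^{-n}$. Since $\|S(z-z')\|_1\le12\sigma^2\sqrt n$ when $\|S\|\le4$, (2) follows.

The entries of $\nu S_Gz^0+q-\bar q$ are centered Gaussians of variance at most $2\sigma^2R^2$, independent within each block. For small $\sigma$, the law of large numbers gives $Sz^0+q\ge(2R)^{-1}\mathbf 1-h$ with $\|h\|\le2\sigma^5\sqrt n$. For a unit vector $z\ge0$ we obtain
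$$q^Tz=\langle z,Sz^0+q\rangle+\langle z^0,Sz\rangle\ge\frac{\|z\|_1+\|Sz\|_1}{2R}-2\sigma^5\sqrt n-3R\sqrt n\,\|(Sz)_-\| .$$
Now apply (2). □

### 2.3. Some inequalities for determinants

Suppose that the symmetric parts of $K$ and $K'$ are at least $\kappa I$, $\kappa>0$. Considering the eigenvalues of $K'^{-1}(K-K')$ gives

$$0<\det K\le\big(1+\|K-K'\|/\kappa\big)^{\operatorname{rank}(K-K')}\det K' .\tag{3}$$

Let $D$ be positive diagonal and put $\Delta=\det(D+\bar S+\nu S_G)$. A principal minor of $S_A$ on an index set $B$ equals $\det(A_B)^2$ if $B$ has equally many indices in both blocks, and vanishes otherwise. Here $A_B$ is the corresponding square submatrix. Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!$. Hence

$$\mathbb E\Delta=\sum_{(O,B,J)}j!\,\nu^{2j}\det(\bar A_B)^2\prod_{i\in O}D_i .\tag{4}$$

The sum runs over the partitions of the $2n$ indices in which $B$ is balanced between the blocks and $J$ has the same number $j$ of indices in each block.

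**LEMMA 2.2.** *Let $1\le T\le n$ be an integer.*

i) *If $\gamma_1\gamma_2\ge j\nu^2$, the terms of* (4) *with this $j$ sum to at most $3(n+1)e^{-j}\det(D+\bar S+\Gamma)$. Let $U$ be a subset of block $\iota$ on which $D_i=1$. If only terms with $|J\cap U|\ge r_0$ are kept, the bound may be multiplied by $(e|U|\gamma_\iota/r_0)^{r_0}$.*

ii) $(\mathbb E\Delta^T)^{1/T}\le3(n+1)^{2T}\,\mathbb E\Delta$.

iii) *Let $X,Y$ be subspaces of dimension at most $T$, and put $G'=P_{Y^\perp}GP_{X^\perp}$ and $G^0=G-G'$. If $D\ge n^{-L}I$ and $\|G^0\|\le2n$, then with $C=C(L)$*
$$n^{-CT}\mathbb E\Delta\le\mathbb E[\Delta\mid G^0]\le\mathbb E[\Delta^T\mid G^0]^{1/T}\le n^{CT}\mathbb E\Delta .$$

*Proof.* i) The expansion of $\det(D+\bar S+\Gamma)$ has nonnegative terms. It contains those of (4), with $(\gamma_1\gamma_2)^j$ in place of $j!\nu^{2j}$. Use $j!\le3(j+1)(j/e)^j$. For fixed $B$, the terms in which $J$ contains $r_0$ prescribed indices of $U$ make up at most the fraction $\gamma_\iota^{r_0}$ of that expansion. There are $\binom{|U|}{r_0}$ ways to prescribe them.

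ii) By Minkowski's inequality it suffices to treat one squared minor $\det(X_0+W_1)^2$, where $W_s$ is a matrix Brownian motion. As in (4),
$$F(X,v):=\mathbb E\det(X+\sqrt vG)^2=\int_0^\infty\pi(u)e^{-u}du,\qquad\pi(u)=\det(X^TX+vuI).$$
We have $\|\nabla_X\log\pi\|_F^2\le4\operatorname{tr}(X^TX+vuI)^{-1}=4\pi'/(v\pi)$. Jensen's inequality and integration by parts give $\|\nabla_X\log F\|_F^2\le4/v$.

Apply Itô's formula to the martingale $F_s=F(X_0+W_s,1+1/n-s)$. This yields $\frac d{ds}\mathbb EF_s^T\le2T^2\,\mathbb EF_s^T/(1+1/n-s)$, so $\mathbb EF_1^T\le(n+1)^{2T^2}F_0^T$. Finally, $F_1\ge\det(X_0+W_1)^2$ and $F_0\le(1+1/n)^nF(X_0,1)$.

iii) The matrix $G^0$ is independent of $G'$. Replace it by an independent copy $\tilde G^0$. By (3), this changes $\Delta$ by a factor of at most $(1+n^L(2n+\|\tilde G^0\|))^{4T}$ in either direction. This factor has expectation at most $n^{CT}$, and it is at most $n^{CT}$ with probability at least $1/2$. The first fact gives the lower bound. The second, together with ii), gives the upper bound. □

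## 3. The distribution of a Newton step

Let $d\le n\le\Theta$ and $H=\bar H+\nu G\in\mathbb R^{d\times d}$ with $\nu\le1$. Let $M\in\mathbb R^{2d\times2d}$ and $r$ be fixed, with
$$\|r\|=1,\qquad z^TMz\ge\Theta^{-1}\|z\|^2,\qquad\|M\|,\ \|\bar H\|,\ \nu^{-1}\le\Theta .$$
The step $z=(x,y)=(M+S_H)^{-1}r$ lies on the ellipsoid
$$\mathcal Q=\{z\ne0:\ Q(z)=0\},\qquad Q(z)=z^T(r-Mz).$$
Each ray from the origin meets $\mathcal Q$ at most once. We write $\Pi$ for the radial projection onto $\mathcal Q$.

**LEMMA 3.1.** *For $\eta\le\Theta^{-10}$,*
$$\mathbb P\big(\|H\|\le\Theta,\ \min\{\|x\|,\|y\|\}\le\eta\big)\le2(20\Theta^5\eta)^d .$$
*In particular, $x\ne0$ and $y\ne0$ almost surely.*

*Proof.* Suppose $\|y\|\le\eta$, and put $x^0=M_{11}^{-1}r_1$. The first block equation gives $\|x-x^0\|\le2\Theta^2\eta$. Since $\|z\|\ge1/(2\Theta)$, we have $\|x^0\|\ge1/(4\Theta)$. By the second block equation, $Hx^0$ lies within $5\Theta^3\eta$ of a fixed vector. But $Hx^0$ has independent Gaussian entries with standard deviation at least $1/(4\Theta^2)$. The other case is symmetric. □

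For $z\in\mathcal Q$ with $x,y\ne0$ let $\hat z=(\hat x,\hat y)=(x/\|x\|,y/\|y\|)$, and define
$$\Upsilon=\nu\operatorname{diag}(\|y\|I,\|x\|I),\qquad\xi=\Upsilon^{-1}(r-Mz)-\nu^{-1}S_{\bar H}\hat z,\qquad\chi=\langle\xi,(\hat x,0)\rangle=-\langle\xi,(0,\hat y)\rangle .$$
The step equals $z$ exactly when $S_G\hat z=\xi$. This prescribes $G\hat x$ and $G^T\hat y$, that is, $2d-1$ Gaussian coordinates with squared norm $\|\xi\|^2-\chi^2$. Let $\mathbb E_z$ denote integration over the remaining coordinates of $G$.

**LEMMA 3.2.** *For measurable $F\ge0$,*
$$\mathbb EF(H)=\int_{\mathcal Q}\mathbb E_z\big[F(H)\det(M+S_H)\big]\,\varkappa(dz),\qquad\varkappa(dz)=\frac{e^{-(\|\xi\|^2-\chi^2)/2}\;d\mathcal H(z)}{(2\pi\nu^2)^{d-1/2}(\|x\|\|y\|)^{d-1}\|\nabla Q(z)\|},$$
*where $\mathcal H$ is surface measure.*

*Proof.* Put $K=M+S_H$. The derivative of $H\mapsto z$ is $\dot H\mapsto-K^{-1}S_{\dot H}z$. The map $\dot H\mapsto S_{\dot H}z$ has range $z^\perp$ and normal Jacobian $(\|x\|\|y\|)^{d-1}\|z\|$. The restriction of $K^{-1}$ to $z^\perp$ has Jacobian $\|K^Tz\|/(\|z\|\det K)$. Moreover, $K^Tz=(M+M^T)z-r=-\nabla Q(z)$. The assertion is now the coarea formula. □

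Fix $j\in[0,n]$ and $\epsilon=\Theta^{-10}$. Define $a_1,a_2\ge0$ by $a_1a_2=j$ and $a_1-a_2=\chi$. Call $z$ *tame* if $\|x\|,\|y\|\ge\Theta^{-1}$ and $\|\xi\|\le\Theta$.

A *label* is a tuple $\beta=(\rho_1,\rho_2,\hat a_1,\hat a_2,\bar\omega)$. Let $\mathcal Q_\beta$ be the set of tame points with the following two properties:

* rounding $\|x\|,\|y\|,a_1,a_2$ up to multiples of $\epsilon$ gives $\rho_1,\rho_2,\hat a_1,\hat a_2$;
* $\|\bar\omega-\nu^{-1}S_{\bar H}\hat z\|\le\epsilon$.

The four scalars take at most $\Theta^{48}$ values. With a label we associate the *model step*

$$z_\beta=(M+\Gamma)^{-1}\big(r-\Upsilon_\beta(\bar\omega+\zeta)\big),\tag{5}$$
$$\gamma_1=\nu\hat a_1\rho_2/\rho_1,\qquad\gamma_2=\nu\hat a_2\rho_1/\rho_2,\qquad\Upsilon_\beta=\nu\operatorname{diag}(\rho_2I,\rho_1I).$$

Note that $\gamma_1\gamma_2\ge j\nu^2$. We call $z_\beta$ *consistent* if $z_\beta\in[1,1+\epsilon]\,\mathcal Q_\beta$.

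**LEMMA 3.3.** *For measurable $h\ge0$,*
$$e^{-j}\det(M+\Gamma)\int_{\mathcal Q_\beta}h\,d\varkappa\le\Theta^{12}\,\mathbb E\big[h(\Pi z_\beta);\ z_\beta\ \text{consistent}\big].$$

*Proof.* Let $\varphi$ be the standard normal density on $\mathbb R^{2d}$, and put $\zeta^*=\xi-(a_1\hat x,a_2\hat y)$. Then $\|\zeta^*\|^2=\|\xi\|^2-\chi^2+2j$. Therefore
$$e^{-j}\varkappa(dz)=\sqrt{2\pi}\,\nu\|x\|\|y\|\ \frac{\varphi(\zeta^*)}{\det\Upsilon}\,\frac{d\mathcal H}{\|\nabla Q\|}.$$
Let $z\in\mathcal Q_\beta$ and $\lambda\in[1,1+\epsilon]$. The vector $\zeta$ for which $z_\beta=\lambda z$ differs from $\zeta^*$ by at most $C\Theta^5\epsilon$, and $\|\zeta^*\|\le C\Theta$. Also $\det\Upsilon_\beta\le2\det\Upsilon$. Hence the density of $z_\beta$ at $\lambda z$ is at least $\varphi(\zeta^*)\det(M+\Gamma)/(4\det\Upsilon)$.

In the coordinates $(\lambda,z)$, Lebesgue measure is $\lambda^{2d-1}z^TMz\,d\lambda\,d\mathcal H/\|\nabla Q\|$. Since $z^TMz\ge2\|x\|\|y\|/\Theta$, integration over $\lambda$ proves the claim. □

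The factor $e^{-j}\det(M+\Gamma)$ is the one supplied by Lemma 2.2 i). Therefore the determinant in Lemma 3.2 will cancel.

## 4. A Newton method with pointwise projection

Let $\mu=n^{-10}$. For a width $0<w\le1$ and $t\in\mathbb R^{2n}$ put
$$\psi_w(t)=(1-\mu)\max\{|t|,w\},\qquad z(t)=\tfrac12(\psi_w(t)+t),\qquad s(t)=\tfrac12(\psi_w(t)-t).$$
We follow the solutions of
$$s(t)=Sz(t)+q\tag{6}$$
as $w$ decreases. For $w=\mu=0$ this would be the optimality system. Equation (6) is equivalent to
$$t=U\psi_w(t)+t_q,\qquad U=(I+S)^{-1}(I-S),\qquad t_q=-2(I+S)^{-1}q .$$
Since $U$ is orthogonal, the right-hand side is a contraction, and there is a unique solution $t(w)$.

We separate the two kinks of $\psi_w$ by setting $\mathbf t=(t+w\mathbf 1,t-w\mathbf 1)$. Then (6) becomes
$$\mathbf t=\mathbf U|\mathbf t|+\mathbf c,\qquad\mathbf U=\frac{1-\mu}2\begin{pmatrix}U&U\\U&U\end{pmatrix},\qquad\mathbf c=(t_q+w\mathbf 1,\,t_q-w\mathbf 1).\tag{7}$$
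For a diagonal sign matrix $\Sigma$ and a vector $\alpha$, let $\mathbf t(\alpha)$ solve the linear equation
$$\mathbf t=\mathbf U(\Sigma\mathbf t+2\alpha)+\mathbf c.\tag{8}$$
Equation (8) is (6) with $z=\Phi t+\phi$ and $s=z-t$, where $\phi$ is known and $\Phi$ is diagonal with entries in $\{\mu/2,1/2,1-\mu/2\}$. It is therefore one Newton system, $(D+S)z=\Phi^{-1}\phi-q$, with $D=\Phi^{-1}-I$.

**ALGORITHM 4.1.** The parameters $k_0$, $K$, $1/\vartheta$, and $nw_{\min}$ are powers of $\log n$, fixed in §7.

1. Set $w=1$ and $t=0$. Repeat $k_0$ times: $t\leftarrow\frac12\big(t+U\psi_1(t)+t_q\big)$.
2. Repeat:
   - 2.1 Set $\Sigma=\operatorname{diag}\operatorname{sgn}(t+w\mathbf 1,t-w\mathbf 1)$, where $\operatorname{sgn}0=1$, and $\alpha=0$.
   - 2.2 Repeat $k_0$ times: solve (8) and project, $\alpha\leftarrow\big(\alpha-K^{-1}(\alpha+\Sigma\mathbf t(\alpha))\big)_+$.
   - 2.3 Read off $t$ from $\mathbf t(\alpha)$.
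   - 2.4 If $w\le w_{\min}$, return $z(t)_+$. Otherwise set $w\leftarrow(1-\vartheta)w$.

Let $\mathbf t^*$ solve (7), and let $\Sigma^*$ be its sign matrix. We use two hypotheses, with an integer $f\ge1$ and numbers $u>0$ and $K\ge2$.

**ASSUMPTIONS.**

(C) At most $f$ entries of $\mathbf t^*$ have modulus at most $u$.

(D) If $|F|\le4f$, $\mathbf e=\mathbf U\mathbf a$, and $\mathbf a=\Sigma^*\mathbf e$ outside $F$, then
$$\|\mathbf a_F\|^2+\|\mathbf e_F\|^2\le\tfrac K2\big(\|\mathbf a\|^2-\|\mathbf e\|^2\big).$$

Condition (C) corresponds to the strong strict complementarity of [21]. Condition (D) replaces the smoothing property: a disturbance confined to a small set loses a definite fraction of its energy.

**LEMMA 4.2.** *Let* (C) *and* (D) *hold. Suppose that the point $\mathbf t$ entering step* 2.1 *satisfies $\mathbf t=\mathbf U(|\mathbf t|+2\mathbf d)+\mathbf c$. Suppose further that $\mathbf d$ is a sum of vectors with at most $f$ nonzero entries whose norms add up to $\delta\le u\sqrt f/(9K^4)$. Then after $k$ iterations of step* 2.2,
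$$\|\mathbf t(\alpha)-\mathbf t^*\|\le2\mu^{-1}u\sqrt f\,(1-K^{-2})^{k/2}.$$

*Proof.* For a sign matrix $\Sigma$ define $N_\Sigma v=v+\Sigma\mathbf e$, where $\mathbf e=\mathbf U\mathbf a$ and $\mathbf a=\Sigma\mathbf e+2v$. Then $\|\mathbf a\|^2-\|\mathbf e\|^2=4\langle v,N_\Sigma v\rangle$. Let $|F|\le4f$, and let $F$ contain the supports of $v$ and of $\Sigma-\Sigma^*$. Then (D) gives
$$\|v\|^2+\|(N_\Sigma v)_F\|^2\le K\langle v,N_\Sigma v\rangle .\tag{9}$$
Consequently,
$$\|(N_\Sigma v)_F\|\le K\|v\|,\qquad\|(v-K^{-1}N_\Sigma v)_F\|^2\le(1-K^{-2})\|v\|^2.\tag{10}$$

We first locate the starting point. For $\lambda\in[0,1]$ let $\mathbf t^\lambda$ solve the perturbed equation with $\lambda\mathbf d$ in place of $\mathbf d$. Put $\mathbf e=\mathbf t^\lambda-\mathbf t^*$ and $m(\lambda)=\max_{|F|\le f}\|\mathbf e_F\|$. Suppose $m(\lambda)<u\sqrt f$. Then the set
$$F_0=\{i:\ |\mathbf t^*_i|\le u\ \text{ or }\ |\mathbf e_i|\ge u\}$$
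has at most $2f$ elements and contains all sign changes. With $v=(\Sigma^*\mathbf t^\lambda)_-$ and $N=N_{\Sigma^*}$ we have $\Sigma^*\mathbf e=(N-I)(v+\lambda\mathbf d)$. By (9) and (10),
$$0=\langle v,(\Sigma^*\mathbf t^\lambda)_+\rangle=\langle v,|\mathbf t^*|+Nv+\lambda(N-I)\mathbf d\rangle\ge\|v\|^2/K-(K+1)\delta\|v\| .$$
Hence $\|v\|\le2K^2\delta$ and $m(\lambda)\le6K^3\delta\le u\sqrt f/3$. Since $m$ is continuous and $m(0)=0$, this bound holds up to $\lambda=1$.

Now take $F_0$ for $\lambda=1$, and let $\Sigma$ be as in step 2.1. The vector $\alpha^*=(\Sigma\mathbf t^*)_-$ is supported in $F_0$. It satisfies $\mathbf t(\alpha^*)=\mathbf t^*$ and $\|\alpha^*\|\le6\sqrt2K^3\delta<u\sqrt f/K$. With $v=\alpha-\alpha^*$ the update reads
$$\alpha^+=\big(\alpha^*-K^{-1}(\Sigma\mathbf t^*)_++v-K^{-1}N_\Sigma v\big)_+ ,$$
and $\alpha^*$ is a fixed point.

Assume inductively that $\|v\|<u\sqrt f/K$ and that $\alpha$ has at most $f$ nonzero entries outside $F_0$. For $i\notin F_0$, the inequality $\alpha_i^+>0$ requires $(v-K^{-1}N_\Sigma v)_i>u/K$. By (10), fewer than $f$ indices qualify. A second application of (10) gives $\|\alpha^+-\alpha^*\|^2\le(1-K^{-2})\|v\|^2$, which completes the induction. Finally, $\alpha\mapsto\mathbf t(\alpha)$ has Lipschitz constant $2/\mu$. □

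## 5. Analysis of the almost degenerate set

Let (A1) hold. Let $\mathcal G$ be the event that (W) holds together with
$$\|G\|\le3\sqrt n,\qquad\|g\|\le2\sqrt n,\qquad\|g\|_\infty+\|Sg\|_\infty\le20\sqrt{\log n},\tag{11}$$
$$\#\{i:|q_i|\le\eta\sigma\}\le4\eta n\quad\text{for all }\eta\ge1/\log n.\tag{12}$$
By Gaussian tail bounds, and by Hoeffding's inequality for dyadic $\eta$, conditions (11) and (12) fail with probability at most $n^{-2}$.

At $t=t(w)$ we have $\|z_-\|,\|s_-\|\le\mu\|t\|$. Moreover,
$$q^Tz=z^Ts\le w^2|\mathcal U|/4,\qquad\mathcal U=\{i:|t_i|<w\}.\tag{13}$$
Applying (W) to $z_+$ gives $\|z\|\le C\sqrt n+C\mu\|t\|$. Since $t=z-Sz-q$, we obtain
$$\|t(w)\|\le C\sqrt n\quad\text{on }\mathcal G.\tag{14}$$

Fix $w\in[\log^2n/n,\,1]$. For each $G$, the map $t\mapsto q(t)=s(t)-Sz(t)$ is a piecewise affine bijection. Put $\Phi=z'(t)$, $D=\Phi^{-1}-I$, and $\Delta=\det(D+S)$. If $p_G$ and $p_q$ are the densities of $G$ and $q$, then $(G,t(w))$ has the density
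$$p_G(G)\,p_q(q(t))\det\Phi\cdot\Delta .$$
Let $\tilde\pi$ be the measure obtained by replacing $\Delta$ with $\mathbb E\Delta$, which is a function of $t$ alone. We call a set *negligible* if its measure is at most $e^{-c\log^2n}$.

**LEMMA 5.1.** *We have $\tilde\pi(\|G\|\le n)\le n^C$. Moreover, $\mathbb P(\mathcal E)\le n^C\tilde\pi(\mathcal E)^{1/2}$ for all $\mathcal E\subset\{\|G\|\le n\}$.*

*Proof.* Fix $t$ and write $z(t)=(x,y)$. Split $G=G^0+G'$ as in Lemma 2.2 iii), with $X=\mathbb Rx$ and $Y=\mathbb Ry$. Then $q(t)$ depends on $G$ only through $G^0$. The set $\Omega=\{\|G^0\|\le2n\}$ contains $\{\|G\|\le n\}$. Integrate over $G'$ first. The lower bound in Lemma 2.2 iii) gives $\tilde\pi(\Omega)\le n^C$, and the upper bound gives $\int_\Omega(\Delta/\mathbb E\Delta)^2d\tilde\pi\le n^C$. The Cauchy–Schwarz inequality completes the proof. □

**LEMMA 5.2.** *There is $c_0=c_0(\sigma,R)>0$ such that the following hold on $\mathcal G$, outside a $\tilde\pi$-negligible set.*

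(T1) *Every interval in $[-2,2]$ of length $u\ge\log^2n/n$ contains at most $un\log n$ entries of $t$.*

(T2) *Each block of $t$ has at least $c_0n$ entries in $(1,2)$.*

(T3) *The terms of* (4) *in which $J$ contains at least $r_0=\lceil c_0wn\rceil$ indices of $\mathcal U$ from each block sum to at least $\mathbb E\Delta/2$.*

*Proof.* By (4), $\tilde\pi$ is the marginal of a measure on configurations $(G,t,O,B,J)$ with weight
$$p_G(G)\,p_q(q(t))\;j!\,\nu^{2j}\det(\bar A_B)^2\prod_{i\in O}(1-\Phi_i)\prod_{i\in B\cup J}\Phi_i .$$
We use switching arguments. A *move* keeps $G$, selects a set $F$ of $h'$ indices, and changes their classes and their values $t_i$. Suppose that a set $\mathcal E$ of configurations over $\mathcal G$ has the following properties:

* the weight after the move, summed over $F$ and integrated over the new values, is at least $X$ times the weight before it;
* each resulting configuration arises from at most $Y$ sets $F$;
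* the old values lie in a fixed interval of length $\ell$.

Then Fubini's theorem and Lemma 5.1 bound the mass of $\mathcal E$ by $n^CY\ell^{h'}/X$.

Call $i$ *$\lambda$-regular* if $|t_i|+|g_i|+|(Sg)_i|\le\lambda$. By (11) and (14), all but $Cn/\lambda^2$ indices are $\lambda$-regular. A move that changes $z$ and $s$ by $\delta z$ and $\delta s$ changes $\log p_q$ by
$$-\sigma^{-1}\big(\langle g,\delta s\rangle+\langle Sg,\delta z\rangle\big)-\tfrac12\sigma^{-2}\|\delta s-S\delta z\|^2 .\tag{15}$$
Hence moving $h'$ regular indices into $[-2,2]$ multiplies $p_q$ by at least $c^{h'}$, where $c=c(\lambda)$. In each of the first three steps we choose $\lambda$ first and then a small constant $\epsilon_i$.

*Step 1: each block has at least $h=\lceil\epsilon_1n\rceil$ indices outside $B$.* Suppose not. Choose $\lambda$ so that at most $n/8$ indices are irregular. Move $h$ regular indices of each block from $B$ to $O$, with new values in $(-2,-1)$.

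By Jacobi's identity, $\det(\bar A_B)^2$ is multiplied by the square of the corresponding minor of $\bar A_B^{-1}$. All singular values of $\bar A_B^{-1}$ are at least $1$. By interlacing, its regular submatrix has at least $n/2$ singular values that are at least $1$. So the squared minors sum to at least $\binom{\lceil n/2\rceil}h$. Thus $X\ge(cn/h)^h$ and $Y\le\binom{2h}h^2$, and the mass is at most $n^C(C\epsilon_1)^h$.

*Step 2: $j\ge h=\lceil\epsilon_2n\rceil$.* Suppose not, and let the conclusion of Step 1 hold. For large $\lambda$, each block has at least $\epsilon_1n/4$ regular indices in $O$. Move $h$ of them from each block to $J$, with new values in $(1,2)$. The factor $j!\nu^{2j}$ is multiplied by at least $h!\nu^{2h}\ge(ch/n)^h$. There are at least $(cn/h)^{2h}$ choices. Again $X\ge(cn/h)^h$ and $Y\le16^h$, so the mass is at most $n^C(C\epsilon_2)^h$.

*Step 3: for $I=(-w,w)$ and for $I=(1,2)$, each block has at least $h=\lceil\epsilon_3|I|n\rceil$ indices $i\in J$ with $t_i\in I$.* Suppose not, and let the conclusion of Step 2 hold. For large $\lambda$, the deficient block has at least $\epsilon_2n/2$ regular indices in $J$. Move $h$ of them into $I$, keeping their class. Then $X\ge(c|I|n/h)^h$ and $Y\le4^h$. The mass is at most $n^C(C\epsilon_3)^h$, and $h\ge c\log^2n$.

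*Step 4: a fixed interval of length $\ell=\log^2n/n$ contains fewer than $h=\lceil\frac14\log^3n\rceil$ entries.* Suppose not, and select the first $h$ such entries. Shift each by an amount in $[0,1/\sqrt{\log n}]$, to the left if its class is $O$ and to the right otherwise. The factors involving $\Phi$ do not decrease. By (11) and (15), $X\ge(c/\sqrt{\log n})^h$. With $Y\le\binom{2n}h$, the mass is at most $n^C(C/\sqrt{\log n})^h$.

Apply Step 4 to a grid of intervals that covers $[-2,2]$. All the exceptional sets together are negligible. If one of (T1)–(T3) fails at $(G,t)$, then exceptional configurations carry at least half of the weight there. This proves the lemma. □

## 6. A substitute for the smoothing property

For a vector $\phi$ consider the linearization of (6) at $t(w)$:
$$\dot z=\Phi e+\phi,\qquad\dot s=-(I-\Phi)e+\phi,\qquad\dot s=S\dot z.\tag{16}$$
It is equivalent to $(D+S)\dot z=\Phi^{-1}\phi$, and it determines $e$ as a linear function of $\phi$.

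**LEMMA 6.1.** *There are powers $\Lambda_1,\Lambda_2$ of $\log n$ with the following property. Let $\log n\le f\le wn/\Lambda_1$. On $\mathcal G$, outside a $\tilde\pi$-negligible set,*
$$\|\phi\|+\|e_F\|\le\Lambda_2\|e_{\mathcal U\setminus F}\|\tag{17}$$
*whenever $|F|\le4f$ and $\phi$ is supported in $F$.*

*Proof.* Fix $t$ and $G^0$ as in Lemma 5.1, compatible with $\mathcal G$ and (T1)–(T3). Under $\tilde\pi$, the remaining block $G'$ is standard Gaussian. It suffices to bound the probability, with respect to $G'$, that $\|G\|\le3\sqrt n$ and (17) fails.

Let $P$ be the projection onto the orthogonal complement of $Z=\operatorname{span}\{(x,0),(0,y)\}$. The matrix $\tilde S=S-\nu S_{G'}$ is fixed and skew, has norm at most $C$, and agrees with $S$ on $Z$. Fix $F$ with $|F|=4f$ and a unit vector $\phi$ supported in $F$. We will show that
$$\|e_{F\cup\mathcal U}\|\le\Lambda,\qquad\|e_{\mathcal U\setminus F}\|\ge1/\Lambda,\tag{18}$$
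except with probability $n^C(e^{-r_0}+n^{-30f})$. Throughout the proof, $\Lambda$ does not depend on the choice of $\Lambda_1$.

*Step 1: the subspace $Z$.* Let $\mathcal A=\{i\notin F:\ t_i\in(1,2)\}$. For $z_0=(\lambda_1x,\lambda_2y)$, the blocks of $Sz_0$ are $\lambda_2$ and $\lambda_1$ times those of $s-q$. On $\mathcal A$ we have $|s_i|\le\mu$. By (T2), (12), and (14),
$$\|z_0\|\le C\|(\tilde Sz_0)_{\mathcal A}\|\quad\text{for all }z_0\in Z.\tag{19}$$
The first two equations in (16) give $|\dot s_i|\le\mu|\dot z_i|$ on $\mathcal A$. In particular, the solution of (16) does not lie in $Z$.

*Step 2: passage to the model.* Eliminating the $Z$-component turns (16) into
$$(M+\nu S_{G'})P\dot z=r,$$
where $r\ne0$ and $M$ is a Schur complement of $D+\tilde S$. After scaling $r$, §3 applies with $d=n-1$, $\bar H=0$, $\bar\omega=0$, and $\Theta$ a fixed power of $n$. Apply Lemma 3.1 and then enlarge that power. Steps that are not tame then have probability at most $e^{-n}$.

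By (T3) and Lemma 2.2 i), there is a $j$ such that, whenever $\gamma_1\gamma_2\ge j\nu^2$,
$$\mathbb E\Delta\le n^3e^{-j}\det(D+\bar S+\Gamma)\,\varpi,\qquad\varpi=\min\big\{1,\ (e|\mathcal U|\min\{\gamma_1,\gamma_2\}/r_0)^{r_0}\big\}.$$
Use this $j$ in the labels. By (3), $\det(D+\bar S+\Gamma)\le n^C\det(D+\tilde S+\Gamma P)$. The Schur complement formula gives
$$\frac{\det(M+\nu S_{G'})}{\det(M+\Gamma)}=\frac{\det(D+S)}{\det(D+\tilde S+\Gamma P)} .$$
Together with Lemma 2.2 iii), this yields
$$\mathbb E_z\big[\det(M+\nu S_{G'});\ \|G\|\le n\big]\le n^C\varpi\,e^{-j}\det(M+\Gamma).$$

By Lemmas 3.2 and 3.3, each of the $n^C$ labels contributes at most $n^C\varpi$ times the probability that its model step is consistent and (18) fails at the projected step. By (T1), the labels with $\min\{\gamma_1,\gamma_2\}\le\log^{-2}n$ contribute at most $n^Ce^{-r_0}$.

For the other labels, $|\chi|\le3\sqrt n$ gives $\nu\hat a_1,\nu\hat a_2\le5$. Hence $\gamma_1$, $\gamma_2$, and $\rho_1/\rho_2$ lie in $[1/\Lambda,\Lambda]$. Undoing the elimination, the model is (16) with the last equation replaced by
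$$\dot s=(\tilde S+\Gamma P)\dot z+\eta.\tag{20}$$
Here $\eta$ is a centered Gaussian vector in $Z^\perp$. Its standard deviation in every direction lies in $[\tau/\Lambda,\tau]$, for a number $\tau$ determined by the label. If the model step is consistent and $\Theta$ is large enough, its vector $e$ differs by at most $1/n$ from that of the projected step.

*Step 3: estimates for the model.* Apply (19) to the $Z$-component of $\dot z$, and use $e=\dot z-\dot s$. This gives
$$\|\dot z\|+\|e\|\le\Lambda(\|P\dot z\|+\|\eta\|).\tag{21}$$
Moreover,
$$\Lambda^{-1}\|P\dot z\|^2\le\langle\dot z,\dot s\rangle+\|\eta\|\|\dot z\|\le\|\phi\|(\|e\|+\|\phi\|)+\|\eta\|\|\dot z\| .$$
Hence $\|e\|\le\Lambda(\|\phi\|+\|\eta\|)$. Split the solution into a part $e^0$ due to $\phi$ and a part $e^1$ due to $\eta$.

For the first part, $\dot z_i^0\dot s_i^0\le0$ outside $F$. By (21), $\|P\dot z^0\|\ge1/\Lambda$. Therefore
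$$E_0:=\sum_{i\in F}\dot z_i^0\dot s_i^0\in[1/\Lambda,\Lambda].$$

For the second part, (20) gives $\|\eta\|\le\Lambda\|e^1\|$. So all singular values of $\eta\mapsto e^1$ lie in $[1/\Lambda,\Lambda]$. By (T3), $|\mathcal U\setminus F|\ge r_0+2$. By interlacing, $e_{\mathcal U\setminus F}$ has standard deviation at least $\tau/\Lambda$ in $r_0$ independent orthogonal directions. Gaussian small-ball and tail bounds now show that, except with probability $e^{-r_0}+n^{-30f}$,
$$\|e_{\mathcal U\setminus F}\|\ge\tau\sqrt{r_0}/\Lambda,\qquad\|e_F^1\|\le\Lambda\tau\sqrt f,\qquad\|e\|\le\Lambda(1+n\tau).\tag{22}$$

*Step 4: the energy identity.* At the projected step, $\dot s=S\dot z$ for a skew matrix $S$. Hence $\langle\dot z,\dot s\rangle=0$, that is,
$$\sum_{i\in F}\dot z_i\dot s_i=\tfrac14X^2+O(\mu\|e\|^2),\qquad X=\|e_{\mathcal U\setminus F}\| .$$
By (22), $\|e^1_F\|\le\Lambda\sqrt{f/r_0}\,(X+1/n)$. Therefore
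$$\big|X^2/4-E_0\big|\le\Lambda\big(\sqrt{f/r_0}+1/n\big)(1+X^2).$$
For sufficiently large $\Lambda_1$ this forces $X\in[1/\Lambda,\Lambda]$, and then $\|e_F\|\le\Lambda$. This is (18).

Finally, take a union bound over all $F$ and over a $1/n$-net of the unit sphere of $\mathbb R^F$. There are at most $n^{12f}$ pairs, and $12f\log n\le r_0/2$ for large $\Lambda_1$. The total failure probability is negligible. By linearity, (18) extends from the nets to all unit vectors $\phi$. Smaller sets $F$ are handled by enlarging them. □

**COROLLARY 6.2.** *Property* (17) *implies* (D), *with $K$ a power of $\log n$.*

*Proof.* Write $\mathbf a=(a',a'')$ and $\mathbf e=(e,e)$. Let $F$ be the set of original indices that occur in the exceptional set of (D). With $a=\frac{1-\mu}2(a'+a'')$ we have $e=Ua$. Thus $\dot z=(a+e)/2$ and $\dot s=(a-e)/2$ solve (16), with $\phi$ supported in $F$.

On $\mathcal U\setminus F$ we have $a'-a''=2e$. By (17), the norms of $\phi$ and $e_F$ are at most $\Lambda\|a'-a''\|$. The same then holds for $a_F$, $a'_F$, and $a''_F$. Finally, $\|\mathbf a\|^2-\|\mathbf e\|^2\ge\frac12\|a'-a''\|^2$. □

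## 7. The convergence result

**THEOREM 7.1.** *There are an absolute constant $p$ and a choice of the parameters, depending only on $n$, for which Algorithm* 4.1 *solves at most $(\log n)^p$ Newton systems and has the following property. For all $\sigma\in(0,1]$ and $R\ge1$ there is $n_0(\sigma,R)$ such that, for $n\ge n_0$ and all data satisfying* (A1),
$$\mathbb P\big(\text{(P) is $R$-well-posed and the output is not an $n^{-2}$-solution}\big)\le1/n .$$

*Proof.* Take $K$ from Corollary 6.2 and $w_{\min}=\Lambda_1\log^4n/n$. At the width $w$ put
$$f=\lfloor wn/\Lambda_1\rfloor,\qquad u=f/(4n\log n).$$
The widths are deterministic, and there are at most $C\vartheta^{-1}\log n$ of them. We apply Lemmas 5.1, 5.2, and 6.1 at each width. On $\mathcal G$, outside a set of negligible probability, (T1), (C), and (D) then hold at all widths. The tolerance in Lemma 4.2 is at least $w\sqrt{wn}/\Lambda_3$, where $\Lambda_3$ is a power of $\log n$ that does not depend on $\vartheta$ or $k_0$.

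Suppose that $t=U(\psi_w(t)+d)+t_q$. Then Lemma 4.2 applies with $\mathbf d=(d,d)/(2-2\mu)$. A vector with $m$ nonzero entries splits into vectors with at most $f$ nonzero entries whose norms add up to at most $\sqrt{m/f+1}$ times its norm.

Step 1 is an averaged iteration of a nonexpansive map. Its residuals do not increase, and their squares sum to at most $4\|t(1)\|^2$. By (14), it ends with $\|d\|\le C\sqrt{n/k_0}$. This meets the tolerance for $w=1$ if $k_0$ is a large power of $\log n$.

Suppose that the tolerance is met at the width $w$. If $k_0\ge CK^2\log n$, Lemma 4.2 gives $\|t-t(w)\|\le\mu$. At the next width $w'=(1-\vartheta)w$, the residual is
$$d=\psi_w(t(w))-\psi_{w'}(t(w)),$$
up to a vector of norm at most $2\mu$. The displayed vector has entries of size at most $\vartheta w$. By (T1), at most $2wn\log n$ of them are nonzero. Hence
$$\delta\le\Lambda\vartheta\,w\sqrt{wn}+C\sqrt n\,\mu .$$
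This meets the tolerance if $1/\vartheta$ is a large power of $\log n$.

At termination, $w\le\Lambda/n$. By (13) and (T1), the output satisfies $q^Tz\le\Lambda n^{-2}$ and $\|(Sz+q)_-\|\le C\mu\sqrt n$. It is therefore an $n^{-2}$-solution. The number of Newton systems is $O(k_0\vartheta^{-1}\log n)$. □

Combining this theorem with Lemma 2.1 gives a statement whose hypotheses concern only the unperturbed data.

**COROLLARY 7.2.** *Let* (A1) *hold. Suppose that there is $z^0\ge R^{-1}\mathbf 1$ with $\|z^0\|\le R\sqrt n$ and $\bar Sz^0+\bar q\ge R^{-1}\mathbf 1$. For fixed $R$ and fixed $\sigma\le\sigma_R$, Algorithm* 4.1 *returns an $n^{-2}$-solution after at most $(\log n)^p$ Newton systems, with probability $1-o(1)$.*

## 8. Slowly vanishing perturbations

A *method* receives $q$ and learns about $A$ only through *calls*. A call is either a product $z\mapsto Sz$ or the exact solution of (1) with $n^{-L}\le D_i\le n^L$. The calls and the output may be arbitrary measurable functions of the earlier answers and of random numbers. Algorithm 4.1 is a method with $L=11$.

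**THEOREM 8.1.** *There are absolute constants $c_*,R_*>0$ with the following property. Let $L$ be fixed, $n\ge n_0(L)$, and $0<\sigma\le c_*/\sqrt{\log n}$. For every method with at most $n^{1/10}$ calls there are data $(\bar A,\bar q)$ as in* (A1) *such that, with probability at least $0.9$, problem* (P) *is $R_*$-well-posed and the output is not an $n^{-1}$-solution.*

In this section the constants may depend on $L$.

### 8.1. A chain of small sets

Put
$$k=\lceil n^{1/10}\log^2n\rceil,\qquad\delta=k^{-3}\log^{-4}n,\qquad m=\delta n,\qquad\theta=1/\log n .$$
Let $V_0,\dots,V_k$ be independent random sets that lie alternately in the two blocks. Each contains every index of its block independently with probability $\delta$. The *links* are $v_l=m^{-1/2}\mathbf 1_{V_l}$, and we put $v_{-1}=v_{k+1}=0$. Since $n\delta^3\ge n^{1/20}$, Chernoff's bound shows that, with probability $1-o(1)$,
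$$\big|\|v_l\|^2-1\big|\le2\delta,\qquad\langle v_l,v_{l'}\rangle\le2\delta\quad(0\le l,l'\le k,\ l\ne l').\tag{23}$$

Let $\sigma_0$ be the constant $\sigma_R$ of Lemma 2.1 for $R=2$. In this section we set $\nu=\sigma_0/\sqrt n$ and
$$\bar S=\theta\sum_{l=0}^{k-1}(v_lv_{l+1}^T-v_{l+1}v_l^T),\qquad S=\bar S+\nu S_G,\qquad q=\tfrac12\mathbf 1-8k\sqrt m\,v_0+\sigma g .$$
The matrix noise in excess of the level $\sigma$ will be absorbed into the unperturbed data at the end. Under (23), $\|\bar S\|\le3\theta$. Lemma 2.1 with $z^0=\frac12\mathbf 1$ shows that the program is $R_*$-well-posed with probability $1-o(1)$, where $R_*=48\sigma_0^{-4}$.

**LEMMA 8.2.** *With probability $1-o(1)$, every $n^{-1}$-solution $z$ is nonzero and satisfies $\langle v_k,z\rangle\ge k\sqrt\delta\,\|z\|$.*

*Proof.* Let $a=8k\sqrt m/\theta$ and $z^*=a\sum_{l=0}^kv_l$. By (23),
$$\|\bar Sz^*-\theta a(v_0-v_k)\|_\infty\le Ck^3\delta=o(1).$$
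With probability $1-o(1)$ we also have $\|\nu S_Gz^*\|_\infty\le Ca\sqrt{k\log n/n}=o(1)$. If $c_*$ is small, then also $\|\sigma g\|_\infty\le1/4$. Hence
$$Sz^*+q\ge-\theta av_k,\qquad q^Tz^*\le a(k+1)\sqrt m-\theta a^2/2\le-\theta a^2/4 .$$
Since $S$ is skew and $\|z^*\|\le\sqrt n$,
$$-\theta a\langle v_k,z\rangle\le\langle z,Sz^*+q\rangle=q^Tz+q^Tz^*-\langle z^*,Sz+q\rangle\le2-\theta a^2/4 .$$
Thus $\langle v_k,z\rangle\ge a/8=k\sqrt{\delta n}\,\log n$. By (W), $\|z\|\le C\sqrt n$. □

### 8.2. A noisy model of the method

Fix $V_0$, $g$, and the random numbers of the method. Treat the output as an additional product, so that there are $T=\lfloor n^{1/10}\rfloor+1$ calls. After $t$ calls, $S$ is known on a space $Z_t=X_t\times Y_t$.

We may assume that call $t$ adds one unit vector $\hat x_t\perp X_{t-1}$ and one unit vector $\hat y_t\perp Y_{t-1}$. For products this is achieved by orthogonalizing and, if necessary, revealing more. A Newton system whose solution is already known is replaced by a product. For all other Newton systems it holds almost surely, by Lemma 3.1. Write $\hat z_t=(\hat x_t,\hat y_t)$.

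**LEMMA 8.3.** *There is a family of at most $n^{Ck^3}$ probability models $\mathbb P_\beta$ of the following kind. The links have their original law. There are fixed numbers $c_{tl}$ and observations*
$$\omega_t=\zeta_t+\sum_lc_{tl}v_l\in\mathbb R^{2n},$$
*where the $\zeta_t$ are standard Gaussian and independent of each other and of the links. The first $t$ answers are a fixed function of $\omega_1,\dots,\omega_t$.*

*Each model has an event $\mathcal C_\beta$ on which* (23) *and the following statements hold for all $t$.*

a) $|c_{tl}-\theta\nu^{-1}\langle v_{l+1}-v_{l-1},\hat z_t\rangle|\le1/n$ *for all $l$.*

b) *$\lambda\hat x_t+W\omega_t\in\mathcal K$ for some $\lambda\in[1/2,2]$. Here $\mathcal K\supset X_{t-1}$ is a subspace of dimension at most $4T$, and $W$ is a matrix with range in $\mathcal K^\perp$. Both are functions of $\omega_1,\dots,\omega_{t-1}$. The analogous statement holds for $\hat y_t$.*

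*For every event $\mathcal E$ that is determined by the links and the answers and implies* (23),
$$\mathbb P(\mathcal E)\le o(1)+n^{Ck^3}\sum_\beta\mathbb P_\beta(\mathcal E\cap\mathcal C_\beta).$$

*Proof.* Fix links that satisfy (23). We may discard the event $\|G\|>n$. Before call $t$, let $P$ be the projection onto $Z_{t-1}^\perp$, and let $\tilde S=S-PSP$ be the known part of $S$.

Eliminating the $Z_{t-1}$-component brings a Newton system into the form of §3. The unknown block is $H_t=P_{Y_{t-1}^\perp}AP_{X_{t-1}^\perp}$. The matrix $M_t$ is a Schur complement of $D_t+\tilde S$. Both $M_t$ and the right-hand side are functions of the earlier answers.

We apply Lemma 3.2 successively, and use ordinary Gaussian conditioning for products. The law of the answers is then the product of the successive measures $\varkappa_t$ (Gaussian laws for products), multiplied by
$$\mathbb E\Big[\prod_t\det(M_t+S_{H_t})\Big].\tag{24}$$
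The product runs over the Newton systems, and the expectation is over the Gaussian block that remains unexplored. The same formula shows that, at every stage, the conditional law of the unexplored block has density at most $n^{CnT}$ on $\{\|G\|\le n\}$, relative to the Gaussian law. By Lemma 3.1, all steps are therefore tame for $\Theta=n^{C'T}$, except with probability $o(1)$.

Let $\bar\Delta_t=\mathbb E\det(D_t+\nu S_G)$. Let $j_t$ be the value of $j$ that contributes most to its expansion (4). It depends only on $D_t$, and we use it in the labels of call $t$. We make four estimates.

* Removing $\bar S$, which has rank at most $k+1$, changes $\det(D_t+S)$ by at most a factor $n^{Ck}$, by (3).
* By Hölder's inequality and Lemma 2.2 iii), the conditional expectation of $\prod_t\det(D_t+\nu S_G)$ is at most $\prod_tn^{CT}\bar\Delta_t$.
* By Lemma 2.2 i), $\bar\Delta_t\le n^3e^{-j_t}\det(D_t+\Gamma_t)$.
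* By (3), $\det(D_t+\Gamma_t)\le\Theta^{CT}\det(D_t+\tilde S+\Gamma_tP)$.

Passing to Schur complements, we see that (24) is at most $n^{Ck^3}\prod_te^{-j_t}\det(M_t+\Gamma_t)$.

To complete the labels, round $\theta\nu^{-1}\langle v_{l+1}-v_{l-1},\hat z_t\rangle$ to a multiple $c_{tl}$ of $\Theta^{-11}$, and put $\bar\omega=P\sum_lc_{tl}v_l$. A sequence $\beta$ of labels consists of $T(k+5)$ numbers, each with at most $\Theta^C$ values. So there are at most $n^{Ck^3}$ sequences.

Now apply Lemma 3.3 to the Newton systems, from the last to the first. It replaces the answer by $\Pi z_\beta$, where $z_\beta$ is given by (5) with $\bar\omega+\zeta=P\omega_t$. This is a function of the label, the earlier answers, and $\omega_t$.

The new information in a product is distributed as the projection of $\zeta_t+\nu^{-1}\bar S\hat z_t$ onto $X_{t-1}^\perp\times Y_t^\perp$. Rounding the mean changes its density by at most a factor $2$ on the part that we have kept.

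Let $\mathcal C_\beta$ be the event that (23) holds and that all steps are consistent with their labels. Averaging over the links gives the asserted inequality, and a) holds by construction.

It remains to verify b). Undoing the elimination in (5) shows that $(D_t+\Gamma_t)z_\beta+\Upsilon_\beta\omega_t$ lies in the span of the right-hand side, $Z_{t-1}$, $D_tZ_{t-1}$, and $SZ_{t-1}$. Solve for the first block of $z_\beta$ and divide by $\rho_1$. This expresses $\lambda\hat x_t$ as a linear function of $\omega_t$ plus an element of a known subspace. Add $X_{t-1}$ to that subspace to obtain $\mathcal K$, and project the linear function onto $\mathcal K^\perp$. For a product, take $W=0$ and $\mathcal K=X_t$. □

### 8.3. Propagation along the chain

We work in a fixed model and put $\mathcal I=n\delta^2$. Note that $\mathcal I\ge n^{0.39}$, whereas $k^3\log n\le n^{0.31}$.

**LEMMA 8.4.** *Let $l\ge1$ and $\sum_{\tau<t}c_{\tau l}^2\le m\log^{-3/2}n$. Let the matrix $W$ be a function of $\omega_1,\dots,\omega_{t-1}$, of $\zeta_t$, and of the links other than $v_l$. Then, except with probability $2e^{-\mathcal I}$,*
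$$\|Wv_l\|\le2\|W\|_F/\sqrt n+7\sqrt\delta\,\|W\| .$$

*Proof.* Put $u^2=\sum_{\tau<t}c_{\tau l}^2/m$. Given the listed variables, the events $i\in V_l$ are independent, with odds $\frac\delta{1-\delta}e^{u\eta_i-u^2/2}$. Here $\eta_i$ is a known statistic, distributed as a standard normal variable plus $u\mathbf 1_{i\in V_l}$.

Call $i$ exceptional if $u\eta_i>1$. The number of exceptional indices in $V_l$ is binomial with mean at most $n\delta^2$. It exceeds $6\mathcal I$ with probability at most $e^{-\mathcal I}$. Otherwise these indices contribute at most $\sqrt{6\delta}\,\|W\|$.

All other indices have conditional probability at most $3\delta$. Their contribution to $\|Wv_l\|$ therefore has conditional mean at most $3\sqrt\delta\|W\|+\sqrt{3/n}\,\|W\|_F$. A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ [4, Thm. 6.10]. With $s^2=2\mathcal I$, this adds $\sqrt{2\delta}\,\|W\|$. □

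Put $\alpha_l^t=\|P_{Z_t}v_l\|$ and $h=\lceil\log n\rceil$.

**LEMMA 8.5.** *On $\mathcal C_\beta$, except with probability $n\,e^{-\mathcal I}$,*
$$\alpha_l^t\le23\sqrt\delta\quad\text{for all } t\le T \text{ and } l\ge th .$$

*Proof.* We use induction on $t$; the case $t=0$ is trivial. Let $(t-1)h<l\le k$, and suppose that $v_l$ lies in the first block. By a), the orthonormality of the new directions, and the induction hypothesis,
$$\sum_{\tau<t}c_{\tau l}^2\le C\theta^2m .$$
This is a condition on $\beta$ alone, and it allows us to apply Lemma 8.4.

Take $W$ and $\mathcal K$ from b), and let $w_i$ be the singular values of $W$. On $\mathcal C_\beta$ we have $\|W\omega_t\|\le2$. Given the past and the links,
$$\mathbb E\,e^{-m\|W\omega_t\|^2/2}\le\prod_i(1+mw_i^2)^{-1/2}.$$
By Markov's inequality we may assume $\sum_i\log(1+mw_i^2)\le6m$, at a cost of $e^{-m}$ in probability. Splitting the singular values at $m^{-1/2}$ then gives $W=W_1+W_2$ with
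$$\operatorname{rank}W_1\le9m,\qquad\|W_2\|\le m^{-1/2},\qquad\|W_2\|_F\le3 .$$

Consider the space
$$\mathcal L=\mathcal K+\operatorname{range}W_1+\mathbb R\,W_2(\omega_t-c_{tl}v_l).$$
It contains $X_{t-1}$ and has dimension at most $10m$. It depends only on the variables allowed in Lemma 8.4. That lemma gives
$$\|P_{\mathcal L}v_l\|\le14\sqrt\delta,\qquad\|W_2v_l\|\le13/\sqrt n .$$
By b), the distance from $\hat x_t$ to $\mathcal L$ is at most $26|c_{tl}|/\sqrt n$. With a) and $\theta\to0$ we obtain
$$\alpha_l^t\le14\sqrt\delta+52|c_{tl}|/\sqrt n\le15\sqrt\delta+\tfrac16(\alpha_{l-1}^t+\alpha_{l+1}^t).$$
The same argument applies to the second block.

Thus $\bar\alpha_l=\max_{l'\ge l}\alpha^t_{l'}$ satisfies $\bar\alpha_l\le15\sqrt\delta+\bar\alpha_{l-1}/3$ for $l>(t-1)h$. Since $\bar\alpha_l\le2$, $h$ applications of this inequality give $\bar\alpha_{th}\le23\sqrt\delta$. Adding the failure probabilities over $t$ and $l$ completes the proof. □

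*Proof of Theorem 8.1.* We have $Th\le k$. By Lemmas 8.3 and 8.5,
$$\mathbb P(\alpha_k^T>23\sqrt\delta)\le o(1)+n^{Ck^3}e^{-\mathcal I}=o(1).$$
The output lies in $Z_T$. By Lemma 8.2, it fails to be an $n^{-1}$-solution with probability $1-o(1)$.

Finally, write $\sigma_0G=(\sigma_0^2-\sigma^2)^{1/2}G_1+\sigma G_2$ with independent Gaussian matrices $G_1$ and $G_2$. Regard the links and $G_1$ as part of the unperturbed data. These data satisfy the norm bounds in (A1) with probability $1-o(1)$. By averaging, some fixed realization has all the asserted properties. □

**REMARK 8.6.** Take $\sigma=c_*/\sqrt{\log n}$. Theorem 8.1 then excludes, for this class of methods, every smoothed bound of the form $n^{o(1)}\exp(o(\sigma^{-2}))$. In particular, the threshold $n_0(\sigma,R_*)$ in Theorem 7.1 must grow at least like $\exp(c\sigma^{-2})$ as $\sigma\to0$.

## Conclusions

For well-posed square linear programs, a Gaussian perturbation of fixed relative size provides counterparts of both hypotheses of the function space theory in [21]. The almost degenerate set is small, and errors cannot persist on small sets. A Newton method with pointwise projection then needs only polylogarithmically many linear systems. At the noise level $c/\sqrt{\log n}$, polynomially many calls are necessary for every method based on products and on Newton systems with polynomially bounded scalings.

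The results are asymptotic. We have not optimized $p$ or the exponent $1/10$, and the proof gives a very large $n_0$. The noise levels between the two regimes remain open. It is also open whether the standard primal-dual interior-point methods satisfy the bound of Theorem 7.1.
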